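\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\off}{\mathrm{off}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\lcb}{\mathrm{LCB}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Optimal Offline-to-Online Tradeoff in Linear Bandits}
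\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic linear bandit whose learner starts with a log of past rewards and must compete with both the optimal action and the logging policy. For every set of $k$ actions, every fixed offline design, every horizon and every tolerated loss against the logging policy, we determine the smallest achievable high-probability regret. It is the value of an experimental design problem. The upper and lower bounds agree up to universal constants when the failure probability is at most of order $1/k$, and up to a factor $\log k$ for small constant failure probabilities. The same method improves the regret bounds of Chandak, Kitamura and Tan. In particular, the price of protecting the offline reference stays bounded however poorly the log covers the optimal action. For Gaussian noise, or when each logged action has logarithmically many samples, the characterization extends to any finite family of reference policies.
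\end{abstract}

\section{Introduction}

We consider \emph{offline-to-online learning} in a $d$-dimensional stochastic linear bandit. The learner receives $m$ logged rewards and then acts for $n$ rounds. It is judged by its regret $R_n$ against the optimal action $a_*$ and by its regret $R_n^{\off}$ against the policy that produced the log. A new recommender, for instance, should eventually find the best item without doing much worse than the system it replaces.

Exploration serves the first goal and endangers the second. \citet{ckt} studied this conflict and proposed LinOtO, which alternates between optimistic and pessimistic actions. For a tolerance $\eps>0$ (their $\alpha S$), their two theorems give
\begin{equation}\label{eq:old}
R_n=\tilde O\Big(\sqrt{n\,d\,\deff}+\frac{d^{2.5}\norm{a_*}_{V_0^{-1}}}{\eps(\Delta_{\off}+\eps)}\Big),
\qquad
R_n^{\off}=\tilde O\Big(n\eps+\frac{nd}{\sqrt m}\Big).
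\end{equation}
Here $V_0$ is the offline Gram matrix, $\deff$ is an effective dimension computed from its spectrum, and $\Delta_{\off}$ is the gap of the offline pessimistic action. The bound on $R_n$ diverges as the coverage of $a_*$ deteriorates, and no lower bound accompanies it.

We determine the tradeoff by treating it as a problem of experimental design. Give each reference policy an allowance for per-round regret. Call the allowances \emph{affordable} if, for each parameter and each reference, some design is both cheap relative to that reference and informative about its rivals. We prove that, up to constants, affordable allowances are the achievable ones. Our algorithm LinAD (anchored design, Section~\ref{sec:method}) mixes a pessimistic policy with such a design. A minimax argument lets it choose the design without knowing the parameter.

We obtain three results. Theorem~\ref{thm:explicit} replaces \eqref{eq:old} by
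\[
R_n=O\Big(\sqrt{\beta nD_n}+\min\Big\{\frac{\beta D_n}{\eps},\,n\sqrt\beta\norm{a_*}_{V_0^{-1}}\Big\}\Big),
\qquad
R_n^{\off}\le n\eps+3n\sqrt{\frac{\beta d}{m}},
\]
where $D_n=\tilde O(\deff)$ and $\beta=\tilde O(\min\{\log k,d\})$ for $k$ actions. Theorem~\ref{thm:frontier}, our main result, gives matching upper and lower bounds on the whole tradeoff curve, including $\eps=0$, for each individual action set and offline design. Theorem~\ref{thm:many} does the same for any finite number of references. The examples in Section~\ref{sec:examples} show that $V_0$ alone does not determine the curve.

\section{Related Work}
Three lines of work bear on our results.

\textbf{Warm starting with offline data.}
\citet{vijayan} combine phased elimination with a D-optimal design that includes the offline data. They require logarithmically many samples of each logged action and pay an additive $d^2$. \citet{ctts} sharpen this approach with Gaussian widths. They match their regret bound, up to logarithms, on the Euclidean ball in two coverage regimes, and they also bound simple regret from both sides. \citet{zhou} allow biased logs. These papers do not constrain $R_n^{\off}$. We borrow the extended D-optimal design and the division of the log among phases from \citet{vijayan}, and the Gaussian form of that division from \citet{ctts}.

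\textbf{Hints and Pareto frontiers.}
\citet{lattimore15} characterized the achievable vectors of regrets against the arms of a multi-armed bandit. \citet{cutkosky} studied the tradeoff for a hinted action on the unit ball. Theorem~\ref{thm:many} is a high-probability counterpart of the first result for arbitrary finite linear action sets, with randomized references and offline data.

\textbf{Conservative exploration and safe designs.}
Exploration budgets come from conservative bandits \citep{wu,kazerouni}. \citet{sentenac} introduced the pair of regrets studied here for multi-armed bandits and paid $\tilde O(k/\eps)$ for the constraint. Their work and its linear extension by \citet{ckt} are the closest to ours. \citet{zhu} optimize a design subject to a reward constraint that holds over a set of parameters. Our design step has this form, with accuracy requirements weighted by gaps as in \citet{wagenmaker}. Our contribution is to show that such designs characterize what any adaptive offline-to-online learner can achieve.

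\section{Problem Setting}

\paragraph{Notation.}
For a positive semidefinite $M$, let $\norm{x}_M^2=x^\top Mx$. A \emph{design} is a distribution $\pi$ on the actions. Its mean is $\bar a(\pi)=\sum_a\pi(a)a$ and its second moment is $V(\pi)=\sum_a\pi(a)aa^\top$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithms other than $\log k$. We fix $K=20000$ and do not optimize constants. For a failure probability $\delta\in(0,1)$, let
\[
\beta=4\log(4N/\delta),
\]
where $N$ bounds the number of references and is specified in each result.

\subsection{Linear Bandits with Offline Data}
The action set $\cA$ has $k$ elements and spans $\R^d$, where $d\ge2$. The log holds a fixed number $m_a$ of rewards of each action $a$. Put $m=\sum_am_a\ge1$ and $V_0=\sum_am_aaa^\top$. In round $t$ the learner chooses a design $Q_t$, using its data and possibly its own randomness. It draws $A_t\sim Q_t$ and observes a reward $X_t$.

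\begin{assumption}[Linear subgaussian rewards]
Every reward of action $a$, offline or online, is an independent draw from a fixed distribution with mean $\ip{\theta_*,a}$ and $1$-subgaussian noise.
\end{assumption}

\begin{assumption}[Bounded means]
$\theta_*\in\Theta=\{\theta:|\ip{\theta,a}|\le1\text{ for all }a\in\cA\}$.
\end{assumption}

This includes the means in $[0,1]$ assumed by \citet{ckt}. Our lower bounds use only means in $[-\frac12,\frac12]$. By a shift, they therefore also hold for means in $[0,1]$ whenever the model has an intercept.

\subsection{Performance Metrics}
A \emph{reference} is a point $x$ together with a design $\pi_x$ of mean $x$. Its value is $\mu_x=\ip{\theta_*,x}$. Each action is a reference, with $\pi_a$ the point mass at $a$. The logging policy is the reference $x_{\off}=\sum_am_aa/m$. We write $\mu_*$ and $\mu_{\off}$ for the values of $a_*$ and $x_{\off}$. Define
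\[
R_n(x)=\sum_{t=1}^n\big(\mu_x-\ip{\theta_*,A_t}\big),
\qquad
\bar R_n(x)=\sum_{t=1}^n\big(\mu_x-\ip{\theta_*,\bar a(Q_t)}\big).
\]
Then $R_n=R_n(a_*)$ and $R_n^{\off}=R_n(x_{\off})$, and $\bar R_n,\bar R_n^{\off}$ are defined likewise.

The barred regrets evaluate the deployed policies. They are needed for very small tolerances, because even the logging policy has $R_n^{\off}$ of order $\sqrt n$. A learner may always take $Q_t$ to be a point mass at a randomly chosen action, so lower bounds for $\bar R$ apply to $R$. Remark~\ref{rem:realized} transfers the upper bounds.

\subsection{Parameter Estimation}
We measure the uncertainty about $\ip{\theta_*,z}$ by a modulus of continuity \citep{donoho}, which we call the width:
\[
W(z;M)=\max\{\ip{h,z}:h\in\Theta,\ \norm h_M\le1\}.
\]
It is a norm in $z$, and it is at most $\norm z_{M^{-1}}$. It is at most $2$ when $z$ is a difference of references. We abbreviate
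\[
M_\pi=V_0+nV(\pi),\qquad W_\pi(z)=W(z;M_\pi/\beta).
\]

An \emph{offline block} is a pair $(V,S)$ with $\E\exp\ip{v,S-V\theta_*}\le\exp(\norm v_V^2/2)$ for all $v$. Any fixed part of the log gives a block, with $V=\sum aa^\top$ and $S=\sum Xa$ summed over its action--reward pairs. Suppose we have a block and $t$ fresh rounds played with a design $Q$, and let $M=V+tV(Q)$. Given $z$ and $\gamma>0$, let $v$ minimize
\[
\sqrt\gamma\norm v_M+\max_{h\in\Theta}\ip{h,z-Mv}.
\]
With $\kappa=\sqrt\gamma/\norm v_M$ and $\psi(s)=\operatorname{sign}(s)\log(1+|s|+s^2/2)$, put
\begin{equation}\label{eq:est}
\hat\mu(z)=\ip{v,S}+\kappa^{-1}\sum_{i=1}^t\psi\big(\kappa X_i\ip{v,A_i}\big).
\end{equation}
If $\norm v_M=0$, put $\hat\mu(z)=0$. The function $\psi$ is due to \citet{catoni}. The use of robust means to avoid rounding a design is due to \citet{camilleri}.

\section{Method}\label{sec:method}

The algorithm rests on a confidence interval and on a condition that says when short intervals can be bought cheaply. The first is proved in Appendix~\ref{app:conf}.

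\begin{proposition}\label{prop:est}
With probability at least $1-2e^{-\gamma}$, the estimator \eqref{eq:est} satisfies $|\hat\mu(z)-\ip{\theta_*,z}|\le2W(z;M/\gamma)$.
\end{proposition}

Fix a set $\cX$ of at most $N$ references and \emph{allowances} $r:\cX\to[0,\infty)$. The goal is regret of order $n\,r(x)$ against each $x\in\cX$.

\begin{definition}\label{def:aff}
The allowances $r$ are \emph{affordable} if for every $y\in\cX$ and $\theta\in\Theta$ there is a design $\pi$ such that
\[
\ip{\theta,y-\bar a(\pi)}\le r(y)
\quad\text{and}\quad
W_\pi(x-y)\le r(x)+r(y)+|\ip{\theta,x-y}|\ \text{ for all }x\in\cX.
\]
They are \emph{two-level} if $r$ equals a constant $\bar r$ except at one reference $b$, where $r(b)\le\bar r$.
\end{definition}

\subsection{Algorithm}
The design in Definition~\ref{def:aff} depends on $\theta$, which the learner does not know. The next proposition, proved in Appendix~\ref{app:design}, shows that upper bounds on the differences in value suffice. For $u:\cX\to[0,\infty)$, let
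\[
\cC(y,u)=\{\theta\in\Theta:|\ip{\theta,x-y}|\le u(x)\text{ for all }x\in\cX\}.
\]

\begin{proposition}\label{prop:uniform}
Let $r$ be affordable. For all $y\in\cX$, $u:\cX\to[0,\infty)$ and $\lambda\ge1$, some design $\pi$ satisfies
\begin{align}
\max_{\theta\in\cC(y,u)}\ip{\theta,y-\bar a(\pi)}&\le\lambda r(y),\label{eq:cost}\\
W_\pi(x-y)&\le r(x)+r(y)+u(x)/\lambda\quad\text{for all }x\in\cX.\label{eq:width}
\end{align}
\end{proposition}

LinAD runs in phases $\ell=0,\dots,J$, where $2^{J-1}\le n<2^J$. Their lengths are $t_0=0$ and $t_\ell=2^{\ell-1}$ for $\ell\ge1$, and the last phase is cut off at round $n$. Let
\[
p_\ell=2^{\ell-J-1},\qquad
\beta_\ell=(J-\ell+1)\beta,\qquad
\lambda_\ell=K2^{3(J-\ell)/4},\qquad
r_\ell=\lambda_\ell r.
\]
Each phase needs its own offline block $(V^{(\ell)},S^{(\ell)})$, because its design depends on the data used earlier. The blocks are built in one of three ways. Note that $\sum_\ell p_\ell<1$.
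\begin{itemize}
\item[(S1)] \emph{The offline noise is standard Gaussian.} The log is converted into independent blocks with $V^{(\ell)}=p_\ell V_0$ (Appendix~\ref{app:conf}).
\item[(S2)] \emph{Each $m_a$ is zero or at least $2(J+1)$.} Block $\ell$ receives $\lceil p_\ell m_a/2\rceil$ samples of action $a$.
\item[(S3)] \emph{The allowances are two-level and $\cX$ covers $\cA$.} Covering means that each $a\in\cA$ has an $x\in\cX$ with $\max_{\theta\in\Theta}\ip{\theta,a-x}\le1/(2Kn)$. Each sample independently goes to block $\ell$ with probability $p_\ell$, and is discarded with the remaining probability.
\end{itemize}
Condition (S3) asks nothing of the log. It is the one used for Theorems~\ref{thm:explicit} and~\ref{thm:frontier}.

\begin{algorithm}[ht]
\caption{Anchored Design for Linear Bandits (LinAD)}
Build the offline blocks and set $\lcb(x)=\ucb(x)=0$ for all $x\in\cX$\;
\For{$\ell=0,\dots,J$}{
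Choose the pessimistic reference $L_\ell\in\argmax_x\lcb(x)$\;
Choose the anchor $y\in\argmax_x\{\lcb(x)-2r_\ell(x)\}$\;
Set $u(x)=r_\ell(x)+r_\ell(y)+\max\{\ucb(x)-\lcb(y),\,\ucb(y)-\lcb(x)\}$\;
Find a design $\pi$ that satisfies \eqref{eq:cost} with $\lambda=\lambda_\ell$ and \eqref{eq:acc}. If there is none, take $\pi=\pi_y$\;
Play $Q=\frac34\pi_{L_\ell}+\frac14\pi$ for $t_\ell$ rounds, stopping after round $n$\;
Compute $\hat\mu(x-y)$ by \eqref{eq:est} from block $\ell$ and this phase, with $\gamma=\beta_\ell$\;
Set $\lcb(x)=\hat\mu(x-y)-u(x)/54$ and $\ucb(x)=\hat\mu(x-y)+u(x)/54$\;
}
\end{algorithm}

The accuracy constraint in the design step is
\begin{equation}\label{eq:acc}
W\Big(x-y;\ \frac{V^{(\ell)}+t_\ell V(\pi)/4}{\beta_\ell}\Big)\le\frac{u(x)}{108}\quad\text{for all }x\in\cX.
\end{equation}
When $\cX\subseteq\cA$, we also use a \emph{cautious} version, which controls the unbarred regrets. It restricts $\pi$ to $\cX$ and replaces \eqref{eq:cost} by the stronger constraint
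\begin{equation}\label{eq:cautious}
\sum_{a\ne y}\pi(a)\min\{u(a),2\}\le\lambda r(y).
\end{equation}

\begin{remark}[Computational complexity]
LinAD solves $O(\log n)$ convex feasibility problems over designs (Lemma~\ref{lem:convex}). Checking \eqref{eq:cost} is a linear program, and evaluating a width is a convex program with one quadratic constraint. We do not claim that affordability can be decided efficiently. The allowances used in Theorem~\ref{thm:explicit} are explicit.
\end{remark}

\begin{remark}[Unknown horizon]
One can restart the policy of Theorem~\ref{thm:frontier} on epochs of length $2^i$, $i\ge0$, with tolerance $\eps/2$ and failure probability $\delta/(2(i+1)^2)$. Every epoch may reuse the whole log, since a union bound needs no independence. By Proposition~\ref{prop:upper}, $\bar R_t^{\off}\le\eps t$ then holds for all $t$, and $\bar R_t$ is at most the sum of the bounds of the epochs begun by round $t$.
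\end{remark}

\section{Regret Analysis of LinAD}

We outline the argument here and give complete proofs in Appendices~\ref{app:upper} to~\ref{app:frontier}. The analysis tracks a target value and a penalized gap:
\begin{equation}\label{eq:gamma}
\Phi_\ell=\max_{z\in\cX}\{\mu_z-r_\ell(z)\},\qquad
\Gamma_\ell(x)=\Phi_\ell-\mu_x+2r_\ell(x)\ \ge\ r_\ell(x).
\end{equation}
We show that the interval of $x$ has length at most $\Gamma_\ell(x)$ when phase $\ell$ begins. The pessimistic reference is then worth at least $\Phi_\ell$, and the design is worth at least $\Phi_\ell-2\Gamma_\ell(x)$ for every $x$. Their mixture is therefore worth at least $\Phi_\ell-\Gamma_\ell(x)=\mu_x-2r_\ell(x)$, for all references at once.

\begin{proposition}\label{prop:upper}
Suppose that one of (S1)--(S3) holds.
\begin{itemize}
\item[(a)] If $r$ is affordable, then with probability at least $1-6N^2e^{-\beta}$, LinAD has $\bar R_t(x)\le13Kn\,r(x)$ for all $x\in\cX$ and $t\le n$.
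\item[(b)] Suppose that $\cX\subseteq\cA$, that $V_0$ is invertible, and that $r$ is two-level with $r(b)\bar r\ge4\beta D_n/n$, where $D_n$ is defined in \eqref{eq:D}. Then with probability at least $1-7N^2e^{-\beta}$, cautious LinAD has $R_n(x)\le13Kn\,r(x)+2\beta$ for all $x\in\cX$.
\end{itemize}
\end{proposition}

\subsection{Regret relative to $\mu_*$}
Our effective dimension counts the directions in which $n$ online rounds can rival the log:
\begin{equation}\label{eq:D}
D_n=\sup_{\pi:\,M_\pi\succ0}\tr\big(nV(\pi)M_\pi^{-1}\big)\le d.
\end{equation}

\begin{theorem}\label{thm:explicit}
Let $V_0$ be invertible, $\eps>0$ and $N=\min\{k,(6Kn)^d\}$. There is a policy such that, with probability at least $1-\delta$,
\begin{align*}
R_n&\le C\Big(\sqrt{\beta nD_n}+\min\Big\{\frac{\beta D_n}\eps,\ n\sqrt\beta\norm{a_*}_{V_0^{-1}}\Big\}\Big),\\
R_n(a)&\le n\big(\eps+3\sqrt\beta\norm a_{V_0^{-1}}\big)\quad\text{for every }a\in\cA,\\
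R_n^{\off}&\le n\big(\eps+3\sqrt{\beta d/m}\big).
\end{align*}
\end{theorem}

\begin{remark}[Comparison with LinOtO]
Up to logarithms, these bounds are never worse than \eqref{eq:old}. For the first term and for $R_n^{\off}$, this follows from $\beta=\tilde O(d)$ and $D_n=\tilde O(\deff)$ (Lemma~\ref{lem:spectral}). With polynomially many actions, the first term and the $m^{-1/2}$ term both improve by a factor $\sqrt d$.

For the second term, recall that $\Delta_{\off}=\tilde O(\sqrt d\norm{a_*}_{V_0^{-1}})$ \citep[Lemma~1]{ckt}. If $\sqrt d\norm{a_*}_{V_0^{-1}}\ge\eps$, the second term of \eqref{eq:old} is thus at least $d^2/\eps$ up to logarithms, and it can be arbitrarily larger. Ours is at most $\beta D_n/\eps$. If $\sqrt d\norm{a_*}_{V_0^{-1}}<\eps$, our minimum is at most the geometric mean of its arguments, which is $\tilde O(\sqrt{\beta nD_n})$. Finally, the bound on $R_n(a)$ is an offline guarantee that depends on coverage, which \citet{ckt} listed as open.
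\end{remark}

With exponentially many actions and only $j$ poorly covered directions, the factor $\beta$ is wasteful. \citet{ctts} obtain unconstrained regret $\tilde O(j\sqrt n)$ in that regime. We reach this rate while also protecting the offline reference. Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $V_0$.

\begin{corollary}\label{cor:partial}
Suppose that $\theta_*$ and all actions lie in the unit ball, the offline noise is standard Gaussian, $\nu_1>0$, and $\sum_{i>j}1/\nu_i\le j/n$ for some $1\le j\le d$. For every $\eps>0$ and every $k$, some policy has, with probability at least $1-\delta$,
\[
R_n=\tilde O\big(j\sqrt n+j^2/\eps\big),\qquad R_n^{\off}\le n\eps+\tilde O(nd/\sqrt m).
\]
\end{corollary}

\subsection{Regret relative to $\mu_{\off}$}
We now require $\bar R_n^{\off}\le\eps n$, with no other error term, and ask for the smallest possible $\bar R_n$. Let $N=k+1$ and define
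\begin{equation}\label{eq:F}
F_n(\eps)=\sup_{\theta\in\Theta}\ \min_{\pi:\,\ip{\theta,x_{\off}-\bar a(\pi)}\le\eps}\ \max_{a\in\cA}
\Big\{W_\pi(a-x_{\off})-|\ip{\theta,a-x_{\off}}|\Big\}.
\end{equation}
The logging policy is always feasible, and the minimum is attained by Lemma~\ref{lem:convex}.

\begin{theorem}\label{thm:frontier}
Fix any action set, any offline counts, any $n\ge1$ and any $\eps\ge0$.
\begin{itemize}
\item[(a)] With suitable allowances, LinAD has $\bar R_n^{\off}\le\eps n$ and $\bar R_n\le CnF_n(\eps)$ with probability at least $1-\delta$.
\item[(b)] Let $\delta\le10^{-4}$. Suppose that a policy has $\bar R_n^{\off}\le\eps n$ and $\bar R_n\le B$ with probability at least $1-\delta$, for every $\theta_*\in\Theta$ under standard Gaussian noise. Then
\[
B\ge\frac{\log(1/\delta)}{7200\,\beta}\,nF_n(\eps).
\]
\end{itemize}
If $\delta\le\min\{1/N,10^{-4}\}$, then $\beta\le9\log(1/\delta)$, so the optimal regret is $nF_n(\eps)$ up to universal constants.
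\end{theorem}

The next proposition describes the shape of this curve.

\begin{proposition}\label{prop:shape}
Let $g_n=\min\{1,\sqrt{\beta D_n/n}\}$.
\begin{itemize}
\item[(a)] $g_n/12\le F_n(\eps)\le\max\{2g_n,\,4g_n^2/\eps\}$.
\item[(b)] $F_n(\eps)\le F_n(\eps/\lambda)\le\lambda F_n(\eps)$ for all $\lambda\ge1$.
\item[(c)] $F_n(0)=\min_{\pi:\,\bar a(\pi)=x_{\off}}\max_{a\in\cA}W_\pi(a-x_{\off})$.
\end{itemize}
\end{proposition}

By (a), the constraint costs only a constant factor once $\eps\ge g_n$. For $\delta$ as at the end of Theorem~\ref{thm:frontier}, the unconstrained optimum is therefore of order $\min\{n,\sqrt{\beta nD_n}\}$ on \emph{every} action set and offline design. By (c), the regret of a learner that may lose nothing against the logging policy is set by a G-optimal design whose mean is $x_{\off}$.

\begin{remark}[Unbarred regrets]\label{rem:realized}
Theorem~\ref{thm:frontier}(a) also holds for $R_n$ and $R_n^{\off}$ if $nF_n(\eps)\ge\beta$ and $\eps\ge C\sqrt{\beta F_n(\eps)/n}$. Run the policy with tolerance $\eps/2$, and apply Lemma~\ref{lem:mart} to $Z_t=\mu_*-\mu_{A_t}$ with $\eta=\sqrt{\beta/(nF_n(\eps))}$. With Proposition~\ref{prop:shape}(b), this gives $R_n^{\off}-\bar R_n^{\off}=R_n-\bar R_n\le O(\sqrt{\beta nF_n(\eps)})$.
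\end{remark}

\subsection{Regret relative to several references}
A learner may have several earlier policies to protect, each with its own tolerance. Definition~\ref{def:aff} describes this whole Pareto frontier.

\begin{theorem}\label{thm:many}
Let $\cX$ be a set of at most $N$ references, and let $r:\cX\to[0,\infty)$.
\begin{itemize}
\item[(a)] If $r$ is affordable and one of (S1)--(S3) holds, then with probability at least $1-\delta$, LinAD has $\bar R_n(x)\le13Kn\,r(x)$ for all $x\in\cX$.
\item[(b)] Let $\delta\le10^{-4}$. Suppose that a policy has $\PP(\bar R_n(x)>n\,r(x))\le\delta$ for every $x\in\cX$ and $\theta_*\in\Theta$ under standard Gaussian noise. Then $60\sqrt{\beta/\log(1/\delta)}\;r$ is affordable. The factor is at most $180$ if also $\delta\le1/N$.
\end{itemize}
\end{theorem}

Part (a) follows from Proposition~\ref{prop:upper}(a). The obstacle in (b) is that a policy which gains much over a reference $y$ need not learn how $y$ compares with its close rivals. We shrink the parameter until the expected gain is at most $r(y)$, and take the policy's average design at that parameter.

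\section{Examples}\label{sec:examples}
We compute the tradeoff on three instances. In the first two, all $m$ logged samples are of the basis vector $e_1$. Both then have $V_0=me_1e_1^\top$ and $d-1\le D_n\le d$.

\paragraph{Free exploration.}
Let $\cA=\{e_1\}\cup\{e_1\pm e_i:i\ge2\}$. The uniform design on the actions $e_1\pm e_i$ has mean $x_{\off}$ and $W_\pi(e_i)\le\sqrt{\beta(d-1)/n}$. By Proposition~\ref{prop:shape}, $F_n(\eps)$ is of order $g_n$ for every $\eps\ge0$.

\paragraph{Costly exploration.}
Let $\cA=\{e_1\}\cup\{e_1+e_i:i\ge2\}$. Put $s=\min\{\frac12,\beta(d-1)/(4n\eps)\}$ and $\theta=-s\sum_{i\ge2}e_i$. A design that is feasible in \eqref{eq:F} gives some action $e_1+e_i$ mass at most $\eps/(s(d-1))$. Then $h=2se_i\in\Theta$ has $\norm h_{M_\pi}^2\le\beta$, so $W_\pi(e_i)\ge2s$ and $F_n(\eps)\ge s$. Thus, up to constants and the trivial bound $F_n\le2$, both ends of Proposition~\ref{prop:shape}(a) occur for the same offline data.

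\paragraph{A misleading spectrum.}
Let $\cA=\{e_1\}\cup\{e_i/\sqrt n:i\ge2\}$, with one sample of $e_1$ and $n$ samples of every other action. Then $V_0=I$ and $D_n\le2$. For $n\ge d\log(1+n)$, the effective dimensions of \citet{ckt} and \citet{vijayan} are both at least $d/2$.

\section{Conclusion}
We showed that a design problem determines the offline-to-online tradeoff for every finite linear action set and every fixed offline design. LinAD attains this tradeoff, and the resulting explicit bounds improve on those of LinOtO.

Some limitations remain. The constants are large, and we have not tested the algorithm empirically. At constant confidence, the two sides of Theorem~\ref{thm:frontier} differ by a factor of order $\log k$. Gaussian-width bounds on the unconstrained regret can then be smaller than ours for very large action sets. For general allowances, Theorem~\ref{thm:many}(a) needs (S1) or (S2). Adaptive logging and distribution shift are not treated.

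\appendix

\section{Confidence Intervals Construction}\label{app:conf}

We first build the blocks under (S1). The whole log gives $S\sim\mathcal N(V_0\theta_*,V_0)$. Add an unused index so that the weights $p_\ell$ sum to one. Draw independent $Z_\ell\sim\mathcal N(0,p_\ell V_0)$ and put $S^{(\ell)}=p_\ell S+Z_\ell-p_\ell\sum_iZ_i$. These vectors are jointly Gaussian, with means $p_\ell V_0\theta_*$, covariances $p_\ell V_0$ and zero cross-covariances. Hence they are independent blocks.

\subsection{Proof of Proposition~\ref{prop:est}}
For two closed convex sets that contain a neighborhood of the origin, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained \citep[Corollary~16.4.1]{rockafellar}. The support function of $\{h:\norm h_M^2\le\gamma\}$ equals $\sqrt\gamma\norm v_M$ at $Mv$ and is infinite outside the range of $M$. So the vector $v$ in \eqref{eq:est} exists and satisfies
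\[
\sqrt\gamma\norm v_M+\max_{h\in\Theta}\ip{h,z-Mv}=W(z;M/\gamma).
\]
The second term bounds $|\ip{\theta_*,z-Mv}|$. This settles the case $\norm v_M=0$, in which $Mv=0$.

Otherwise, note that $\psi$ is odd, that $e^{\psi(s)}\le1+s+s^2/2$, and that $\E[X_i^2\mid A_i]\le2$. Therefore
\[
\E\exp\big(\pm\psi(\kappa X_i\ip{v,A_i})\big)\le\exp\big(\pm\kappa v^\top V(Q)\theta_*+\kappa^2\norm v_{V(Q)}^2\big).
\]
Multiplying over the rounds and the block gives
\[
\E\exp\big(\pm\kappa(\hat\mu(z)-\ip{\theta_*,Mv})\big)\le\exp(\kappa^2\norm v_M^2)=e^\gamma.
\]
By Markov's inequality, $|\hat\mu(z)-\ip{\theta_*,Mv}|\le2\gamma/\kappa=2\sqrt\gamma\norm v_M$ with probability at least $1-2e^{-\gamma}$. Adding the two errors proves the claim. \qed

\section{Design Construction}\label{app:design}

We use several times that
\begin{equation}\label{eq:mono}
\tr\big(Y(V_0+Y)^{-1}\big)=d-\tr\big(V_0(V_0+Y)^{-1}\big)
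\end{equation}
is nondecreasing in $Y$ in the semidefinite order.

\begin{lemma}\label{lem:convex}
Let $M(\pi)\succeq0$ be affine in $\pi$, and let $c\ge0$. The set of designs with $W(z;M(\pi))\le c$ is convex and compact.
\end{lemma}
\begin{proof}
We have $W(z;M)\le c$ if and only if $\norm h_M^2\ge1$ for every $h\in\Theta$ with $\ip{h,z}>c$. One direction is immediate. For the other, an $h$ that witnesses $W(z;M)>c$ can be shrunk slightly so that $\norm h_M<1$. Each inequality $\norm h_{M(\pi)}^2\ge1$ is a closed affine constraint on $\pi$.
\end{proof}

\begin{lemma}\label{lem:diam}
Let $G_\pi=\max_{a\in\cA}\norm a_{M_\pi^{-1}}$, with $G_\pi=\infty$ if $M_\pi$ is singular. For every design $\pi$ and every $y$,
\[
\max_{a\in\cA}W_\pi(a-y)\ge\tfrac18\min\{1,\sqrt\beta G_\pi\}
\qquad\text{and}\qquad
2nG_\pi^2\ge D_n.
\]
\end{lemma}
\begin{proof}
For the first claim, by the triangle inequality it suffices to find $a,a'\in\cA$ with $W_\pi(a-a')\ge\frac14\min\{1,\sqrt\beta G_\pi\}$. Write $M_\pi=\sum_aw_aaa^\top$, where $\sum_aw_a=m+n$.

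If $M_\pi$ is singular, scale a kernel vector $h$ so that $h\in\Theta$ and $\ip{h,a}=1$ for some $a$. Any $a'$ with $w_{a'}>0$ has $\ip{h,a'}=0$, so $W_\pi(a-a')\ge1$.

Otherwise, $\sum_aw_a\norm a_{M_\pi^{-1}}^2=d$ gives $G_\pi^2\ge d/(m+n)$. Let $a$ attain $G_\pi$ and put $h=M_\pi^{-1}a/G_\pi^2$. Then $\ip{h,a}=1$, and $h\in\Theta$ by Cauchy--Schwarz. Also $\norm h_{M_\pi}^2=G_\pi^{-2}\le(m+n)/d$, so some $a'$ has $\ip{h,a'}^2\le1/d\le1/2$. Hence $\ip{h,a-a'}\ge1/4$. The vector $\min\{1,\sqrt\beta G_\pi\}h$ is feasible in the definition of $W_\pi$, which proves the claim.

For the second claim, let $G_\pi<\infty$. By \eqref{eq:mono}, every $\pi'$ with $M_{\pi'}\succ0$ satisfies
\[
\tr\big(nV(\pi')M_{\pi'}^{-1}\big)\le\tr\big(n(V(\pi')+V(\pi))(M_\pi+nV(\pi'))^{-1}\big)\le2nG_\pi^2.\qedhere
\]
\end{proof}

The next lemma is a cost-weighted form of the Kiefer--Wolfowitz argument \citep[Chapter~21]{ls}.

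\begin{lemma}\label{lem:dopt}
Suppose that $V_0+\sum_{x\in\cX}xx^\top\succ0$, that $0<\eps\le\bar r$, and that $\eps\bar r\ge4\beta D_n/n$. For all $y\in\cX$ and $u:\cX\to[0,\infty)$, there is a distribution $q$ on $\cX$ such that, with $\pi=\sum_xq_x\pi_x$,
\[
\sum_{x\ne y}q_xu(x)\le\eps
\qquad\text{and}\qquad
W_\pi(x-y)\le\bar r+u(x)\ \text{ for all }x\in\cX.
\]
In particular, the choice $u(x)=|\ip{\theta,x-y}|$ gives $\ip{\theta,y-\bar a(\pi)}\le\eps$.
\end{lemma}
\begin{proof}
Put $s_y=\bar r$, and $s_x=\bar r+u(x)$ for $x\ne y$. Let $w\ge0$ maximize $\log\det M$, where $M=V_0+n\sum_xw_xxx^\top$, subject to $\sum_xw_xs_x\le\eps$. The total mass of $w$ is at most $\eps/\bar r\le1$. Obtain $q$ by adding the missing mass at $y$. Since $xx^\top\preceq V(\pi_x)$, we have $M\preceq M_\pi$.

Compare $w$ with the feasible vector that puts weight $\eps/s_x$ on $x$ alone. First-order optimality and \eqref{eq:mono} give
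\[
\frac{n\eps}{s_x}\norm x_{M^{-1}}^2\le\tr\big((M-V_0)M^{-1}\big)\le D_n.
\]
Hence $\beta\norm x_{M^{-1}}^2\le\bar rs_x/4$ for all $x$, and $W_\pi(x-y)\le(\sqrt{\bar rs_x}+\bar r)/2\le s_x$.
\end{proof}

\begin{lemma}\label{lem:spectral}
Let $\nu_1>0$, $L=\max_a\norm a_2$ and $\Lambda=\log(1+nL^2/\nu_1)$. Let $\deff=\max\{i\le d:(i-1)\nu_i\le nL^2/\Lambda\}$, as in \citet{ckt}. Then
\[
D_n\le\max\Big\{\sum_{i=1}^d\frac{w_i}{w_i+\nu_i}:\ w\ge0,\ \sum_iw_i\le nL^2\Big\}\le2\deff\Lambda.
\]
\end{lemma}
\begin{proof}
Work in an eigenbasis of $V_0$ and take $w_i=nV(\pi)_{ii}$. The first inequality follows from \eqref{eq:mono} and $(M_\pi^{-1})_{ii}\ge1/(w_i+\nu_i)$. Each of the first $\deff$ terms is at most $\log(1+w_i/\nu_i)\le\Lambda$. If $\deff<d$, the remaining terms sum to at most $nL^2/\nu_{\deff+1}<\deff\Lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:uniform}}
Let $\Pi$ be the set of designs that satisfy \eqref{eq:width}. It is convex and compact by Lemma~\ref{lem:convex}. For $\theta\in\cC(y,u)$, affordability at $\theta/\lambda$ gives a design in $\Pi$ with $\ip{\theta,y-\bar a(\pi)}\le\lambda r(y)$. This payoff is affine in each argument, and $\cC(y,u)$ is nonempty, convex and compact. By the minimax theorem, a single $\pi\in\Pi$ satisfies the bound for all $\theta\in\cC(y,u)$. \qed

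\section{Regret Analysis of LinAD}\label{app:upper}

We begin with a standard concentration bound and with the feasibility of the design step.

\begin{lemma}\label{lem:mart}
Let $Z_t\in[0,2]$ be adapted, with conditional means $\bar Z_t$, and let $\eta\in(0,1]$. With probability at least $1-e^{-\beta}$, $\sum_{t\le n}Z_t\le(1+\eta)\sum_{t\le n}\bar Z_t+2\beta/\eta$.
\end{lemma}
\begin{proof}
By convexity, $e^{\eta Z_t/2}$ has conditional mean at most $1+(e^\eta-1)\bar Z_t/2\le\exp(\eta(1+\eta)\bar Z_t/2)$. Apply Markov's inequality to the resulting supermartingale.
\end{proof}

\begin{lemma}\label{lem:feasible}
Assume the hypotheses of either part of Proposition~\ref{prop:upper}, and fix $\ell$. With probability at least $1-N^2e^{-\beta_\ell}$ over the assignment of samples to blocks, the design step of phase $\ell$ is feasible for every $y\in\cX$ and every $u$ such that
\begin{equation}\label{eq:u}
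r_\ell(x)+r_\ell(y)\le u(x)\le9\Gamma_\ell(x)\quad\text{for all }x\in\cX.
\end{equation}
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_\ell$ and $p=p_\ell$. Since $j+1\le2\cdot2^{j/2}$ for integers $j\ge0$, we have
\begin{equation}\label{eq:sched}
\beta_\ell/p\le4\beta\lambda^2/K^2,\qquad K\le\lambda\le2Kn.
\end{equation}
By the \emph{cost constraint} we mean \eqref{eq:cost} in part (a) and \eqref{eq:cautious} in part (b). Either one is convex in $\pi$ and holds for $\pi_y$. It depends on $u$ only through $\min\{u,2\}$, and it becomes stricter as $u$ grows.

For every $u'\ge0$, fix a design $\pi[y,u']$ that satisfies the cost constraint and \eqref{eq:width} for $u'$. In part (a) it exists by Proposition~\ref{prop:uniform}. In part (b) it exists by Lemma~\ref{lem:dopt}, applied to $u'/\lambda$ with $\eps=r(y)$.

\emph{Step 1: a sufficient condition.} Suppose that some $\pi^*$ satisfies the cost constraint for $u$ and
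\begin{equation}\label{eq:split}
V^{(\ell)}+pnV(\pi^*)\succeq pV_0/2.
\end{equation}
Let $\pi'=\pi[y,u]$ and $\pi=(\pi'+\pi^*)/2$. Then $\pi$ satisfies the cost constraint. To check \eqref{eq:acc}, take $h\in\Theta$ with $\norm h_{V^{(\ell)}}^2+t_\ell\norm h_{V(\pi)}^2/4\le\beta_\ell$.

Both $pn\norm h_{V(\pi')}^2$ and $pn\norm h_{V(\pi^*)}^2$ are at most $8\beta_\ell$. For $\ell\ge1$ this holds because $pn\le t_\ell$. For $\ell=0$ it holds because $pn\le1$ and $h\in\Theta$. By \eqref{eq:split}, $p\norm h_{V_0}^2\le18\beta_\ell$. Thus \eqref{eq:sched} gives
\[
\norm h_{M_{\pi'}}^2\le26\beta_\ell/p\le\beta(11\lambda/K)^2.
\]
So $Kh/(11\lambda)$ is feasible in the definition of $W_{\pi'}$. By \eqref{eq:width} and \eqref{eq:u},
\[
\ip{h,x-y}\le\frac{11\lambda}K\cdot\frac{2u(x)}\lambda\le\frac{u(x)}{108}.
\]
This proves \eqref{eq:acc}. Under (S1) or (S2), the choice $\pi^*=\pi_y$ satisfies \eqref{eq:split}, and we are done.

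\emph{Step 2: the random split (S3).} If $\lambda\bar r\ge216$, then $u(x)\ge216$ for all $x\ne y$. The widths in \eqref{eq:acc} are at most $2$, so $\pi_y$ is feasible.

Assume now that $\lambda\bar r<216$, and put $\pi^*=\pi[y,\min\{9\Gamma_\ell,2\}]$. This design satisfies the cost constraint for every $u$ in \eqref{eq:u}. For fixed $y$ it is not random. By \eqref{eq:width} and the covering property, every $a\in\cA$ has
\[
W_{\pi^*}(a-y)\le2\bar r+\frac2\lambda+\frac1{2Kn}\le\frac{435}\lambda.
\]
Since $3480/\lambda<1$, Lemma~\ref{lem:diam} shows that $M_{\pi^*}\succ0$ and $\sqrt\beta G_{\pi^*}\le3480/\lambda$.

We use the matrix Chernoff bound \citep[Theorem~1.1]{tropp}. If $Y_i$ are independent $d\times d$ matrices with $0\preceq Y_i\preceq\sigma I$ and $\sum_i\E Y_i=pI$, then $\sum_iY_i\succeq pI/2$ with probability at least $1-d\exp(-p/(8\sigma))$.

Apply it to $M_{\pi^*}^{-1/2}(V^{(\ell)}+pnV(\pi^*))M_{\pi^*}^{-1/2}$, writing the second term as $n$ equal deterministic summands. We may take $\sigma=G_{\pi^*}^2$. By \eqref{eq:sched},
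\[
\frac p{8\sigma}\ge\frac{K^2\beta_\ell}{32\cdot3480^2}\ge\beta_\ell.
\]
So \eqref{eq:split} fails with probability at most $de^{-\beta_\ell}$. A set that covers $\cA$ spans $\R^d$, so $d\le N$. A union bound over $y$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\emph{The good event.} Condition on the assignment of samples to blocks and on everything used before phase $\ell$. The anchor and the design of phase $\ell$ are then fixed, and its block and online rewards are fresh. So Proposition~\ref{prop:est} applies to each $x-y$ in each phase $\ell<J$. We work on the event that all these estimates satisfy its bound and that the conclusion of Lemma~\ref{lem:feasible} holds for every $\ell$. The complement has probability at most $\sum_\ell(2N+N^2)e^{-\beta_\ell}\le6N^2e^{-\beta}$.

\emph{The invariant.} We show by induction that \eqref{eq:u} holds in every phase. In phase $0$ the anchor minimizes $r$, so $u(x)=r_0(x)+r_0(y)\le2\Gamma_0(x)$.

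Suppose that \eqref{eq:u} holds in phase $\ell-1$. That phase then finds a design satisfying \eqref{eq:acc}, and $V(Q)\succeq V(\pi)/4$. So the new interval of each $x$ contains $\mu_x-c$, where $c$ is the value of that phase's anchor. Its length is at most $9\Gamma_{\ell-1}(x)/27$. Since $r_\ell\le r_{\ell-1}\le2r_\ell$, we have $\Phi_{\ell-1}\le\Phi_\ell$ and
\[
\Gamma_{\ell-1}(x)\le\Gamma_\ell(x)+2r_\ell(x)\le3\Gamma_\ell(x).
\]
Hence the length is at most $\Gamma_\ell(x)$.

Now consider phase $\ell$. A reference $z$ that attains $\Phi_\ell$ has $\Gamma_\ell(z)=r_\ell(z)$, so
\begin{equation}\label{eq:L}
\mu_{L_\ell}\ge\lcb(z)+c\ge\mu_z-r_\ell(z)=\Phi_\ell.
\end{equation}
The choice of the anchor gives $\mu_y-2r_\ell(y)\ge\mu_x-\Gamma_\ell(x)-2r_\ell(x)$ for all $x$. Equivalently,
\begin{equation}\label{eq:y}
\Gamma_\ell(y)\le2\Gamma_\ell(x)\quad\text{for all }x\in\cX.
\end{equation}
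By \eqref{eq:gamma}, $|\mu_x-\Phi_\ell|\le\Gamma_\ell(x)$. The maximum in the definition of $u(x)$ therefore lies between $|\mu_x-\mu_y|$ and $2(\Gamma_\ell(x)+\Gamma_\ell(y))$. This gives $\theta_*\in\cC(y,u)$ and
\[
r_\ell(x)+r_\ell(y)\le u(x)\le3(\Gamma_\ell(x)+\Gamma_\ell(y))\le9\Gamma_\ell(x),
\]
which completes the induction.

\emph{Part (a).} Fix $x\in\cX$ and $\ell\ge1$. By \eqref{eq:cost} and \eqref{eq:y},
\[
\ip{\theta_*,\bar a(\pi)}\ge\mu_y-r_\ell(y)\ge\Phi_\ell-2\Gamma_\ell(x).
\]
Together with \eqref{eq:L}, this gives $\ip{\theta_*,\bar a(Q)}\ge\Phi_\ell-\Gamma_\ell(x)=\mu_x-2r_\ell(x)$. Hence, for $t\le n$,
\[
\bar R_t(x)\le\sum_{\ell=1}^J2t_\ell r_\ell(x)\le2Kn\,r(x)\sum_{j\ge0}2^{-j/4}\le13Kn\,r(x).
\]

\emph{Part (b).} For a round $t$ of phase $\ell$, let $Z_t=(\Phi_\ell-\mu_{A_t})_+\in[0,2]$. By \eqref{eq:L}, it vanishes when $L_\ell$ is played. Using \eqref{eq:cautious}, then $\Phi_\ell-\mu_y=\Gamma_\ell(y)-2r_\ell(y)$, and then \eqref{eq:y}, we get
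\[
\bar Z_t\le\tfrac14\big((\Phi_\ell-\mu_y)_++r_\ell(y)\big)\le\tfrac14\Gamma_\ell(y)\le\tfrac12\Gamma_\ell(x).
\]
Therefore
\[
\mu_x-\mu_{A_t}\le2r_\ell(x)-\Gamma_\ell(x)+Z_t\le2r_\ell(x)+Z_t-2\bar Z_t.
\]
Sum over $t$ and apply Lemma~\ref{lem:mart} with $\eta=1$. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}
\emph{The offline action.} Let $\hat\theta_0$ be the offline least squares estimate. With probability at least $1-\delta/2$,
\[
|\ip{\hat\theta_0-\theta_*,a}|\le\sqrt{2\beta}\norm a_{V_0^{-1}}\quad\text{for all }a\in\cA.
\]
If $N=k$, this is a union bound. Otherwise it follows from $\norm{\hat\theta_0-\theta_*}_{V_0}^2\le8d\log6+8\log(2/\delta)$, which holds with probability at least $1-\delta/2$ \citep[Equation~20.3]{ls}. Let $L_{\off}$ maximize $\ip{\hat\theta_0,a}-\sqrt{2\beta}\norm a_{V_0^{-1}}$. Then $\mu_a-\mu_{L_{\off}}\le3\sqrt\beta\norm a_{V_0^{-1}}$ for all $a$.

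\emph{Reduction.} It suffices to achieve
\begin{equation}\label{eq:goal}
R_n(L_{\off})\le\eps n,\qquad R_n\le C\big(\sqrt{\beta nD_n}+\beta D_n/\eps\big).
\end{equation}
The bound on $R_n(a)$ follows at once. Averaging it gives the bound on $R_n^{\off}$, by Jensen's inequality and $\sum_am_a\norm a_{V_0^{-1}}^2=d$, as in \citet{ckt}. To obtain the minimum in the bound on $R_n$, distinguish two cases. If $\eps n\ge\sqrt{\beta nD_n}$, then $\beta D_n/\eps\le\sqrt{\beta nD_n}$. If not, the bound on $R_n(a_*)$ gives $R_n\le\sqrt{\beta nD_n}+3n\sqrt\beta\norm{a_*}_{V_0^{-1}}$.

\emph{Degenerate cases.} In two cases the policy plays $L_{\off}$ throughout.
\begin{itemize}
\item Suppose $D_n\le1/2$, and put $s=n\norm{a_*}_{V_0^{-1}}^2$. The point mass at $a_*$ in \eqref{eq:D} gives $s/(1+s)\le D_n$. So $s\le2D_n$ and $R_n\le3\sqrt{2\beta nD_n}$.
\item Suppose $D_n>1/2$ and $n\min\{\eps,1\}\le6\beta$. Then $R_n\le2n\le\max\{24\beta D_n/\eps,\,7\sqrt{\beta nD_n}\}$.
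\end{itemize}

\emph{Main case.} Now $3\beta\le\eps n/2$ and $\beta\le\sqrt{\beta nD_n}$. Let $\cX\subseteq\cA$ be a maximal $1/(2Kn)$-separated set in the norm $\max_{\theta\in\Theta}\ip{\theta,\cdot}$. It covers $\cA$, and $|\cX|\le\min\{k,(1+4Kn)^d\}\le N$ by a volume comparison. For $b\in\cX$, define two-level allowances by
\begin{equation}\label{eq:allow}
r(b)=\min\Big\{\frac\eps{26K},\,2\sqrt{\frac{\beta D_n}n}\Big\},\qquad\bar r=\frac{4\beta D_n}{n\,r(b)}.
\end{equation}
Run cautious LinAD under (S3), with $b$ the element of $\cX$ nearest to $L_{\off}$.

This $b$ depends on the log, so we apply Proposition~\ref{prop:upper}(b) to each of its at most $N$ possible values. The total failure probability is at most $7N^3e^{-\beta}\le\delta/2$. Replacing $L_{\off}$ or $a_*$ by its nearest element of $\cX$ changes the regret by at most $1\le\beta$. Thus $R_n(L_{\off})\le\eps n/2+3\beta$ and $R_n\le13Kn\bar r+3\beta$, which gives \eqref{eq:goal}. \qed

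\subsection{Proof of Corollary~\ref{cor:partial}}
As in Appendix~\ref{app:conf}, split the log into two independent Gaussian blocks with matrix $V_0/2$. From the first, compute the least squares estimate $\hat\theta$ and the pessimistic action $b$ for the confidence ellipsoid. As in the previous proof, $\mu_{\off}-\mu_b\le\tilde O(d/\sqrt m)$ with probability at least $1-\delta/4$.

Let $P$ project onto the first $j$ eigenvectors of $V_0$. Partition $\cA$ into at most $(1+4n)^j$ cells whose projections have diameter at most $1/n$. Let $\cX$ consist of $b$ and one maximizer of $\ip{\hat\theta,(I-P)a}$ from each cell. With $N=(1+4n)^j+1$ we have $\beta=\tilde O(j)$.

The element chosen from the cell of $a_*$ has gap at most $1/n+2\norm{(I-P)(\hat\theta-\theta_*)}_2$. The vector in this norm is Gaussian with total variance $2\sum_{i>j}1/\nu_i\le2j/n$. So the gap is $\tilde O(\sqrt{j/n})$ with probability at least $1-\delta/4$.

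If $\eps n\le4\beta$, play $b$ throughout, so that $R_n\le8\beta/\eps$. Otherwise, condition on the first block and run cautious LinAD on the second, under (S1) and with allowances \eqref{eq:allow}. The proof of Proposition~\ref{prop:upper} under (S1) uses the log only through a Gaussian block, so it applies with $V_0/2$ in place of $V_0$. By Lemma~\ref{lem:spectral}, the corresponding $D_n$ is at most $j+2n\sum_{i>j}1/\nu_i\le3j$. Hence $R_n(b)\le\eps n$, and $R_n(x)\le\tilde O(j\sqrt n+j^2/\eps)$ for all $x\in\cX$. Adding the two gaps above proves the claim. \qed

\section{Lower Bound: Proof of Theorem~\ref{thm:many}(b)}\label{app:lower}

We may assume $r>0$. The general case follows by applying the result to $r+\zeta$ and letting $\zeta\downarrow0$, since the sets of admissible designs are nested and compact by Lemma~\ref{lem:convex}.

Put $\kappa=4\sqrt{\beta/\log(1/\delta)}\ge4$ and $q=\frac14\log(1/\delta)$. Fix $y\in\cX$ and $\theta\in\Theta/\kappa$. Let $\PP_\vartheta$ be the law of the log and the interaction under the parameter $\vartheta$. Let $\bar Q=\frac1n\sum_tQ_t$ and $\bar x=\bar a(\bar Q)$.

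\emph{Step 1: the design.} For $s\in[0,1]$, let $H_s=s\ip{\theta,\bar x-y}$ be the average gain over $y$ under $s\theta$. By assumption, $\PP_{s\theta}(H_s<-r(y))\le\delta$. Let $\phi:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-2r(y)]$ and to $1$ on $[-r(y),\infty)$. Let $\tilde\PP_s$ be the probability measure whose density with respect to $\PP_{s\theta}$ is proportional to $\phi(H_s)$. Then $\tilde\PP_s\le\PP_{s\theta}/(1-\delta)$, and $H_s\ge-2r(y)$ holds $\tilde\PP_s$-almost surely.

The function $f(s)=\tilde\E_sH_s$ is continuous. Indeed, $H_s$ is bounded and Lipschitz in $s$. Also $\PP_{s\theta}$ is continuous in total variation, since $\mathrm{KL}(\PP_{s\theta},\PP_{s'\theta})\le(m+n)(s-s')^2/2$.

If $f(1)\le r(y)$, take $s=1$. Otherwise, since $f(0)=0$, take $s\in(0,1)$ with $f(s)=r(y)$. Define $\pi=\tilde\E_s\bar Q$. In both cases,
\begin{equation}\label{eq:lbcost}
\ip{\theta,y-\bar a(\pi)}=-f(s)/s\le2r(y).
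\end{equation}
Under $\tilde\PP_s$, the variable $H_s+2r(y)$ is nonnegative with mean at most $3r(y)$. Hence $\tilde\PP_s(H_s>7r(y))\le1/3$.

\emph{Step 2: change of measure.} Fix $x\in\cX$ and $h\in\Theta/\kappa$ with $\norm h_{M_\pi}^2\le\beta/\kappa^2=q/4$. Let $T=\norm h_{V_0}^2+\sum_t\norm h_{V(Q_t)}^2$. Then $\tilde\E_sT=\norm h_{M_\pi}^2$, so $\tilde\PP_s(T>q)\le1/4$.

Let $\xi=d\PP_{s\theta}/d\PP_{s\theta\pm h}$, for either sign. Under $\PP_{s\theta}$, the factor of $\xi$ from one reward of action $a$ has mean $\exp(\ip{h,a}^2)\le1+2\ip{h,a}^2$. Given the past and $Q_t$, the factor from round $t$ therefore has mean at most $\exp(2\norm h_{V(Q_t)}^2)$. It follows that $\E_{s\theta}[\xi e^{-2T}]\le1$. By Cauchy--Schwarz, every event $E$ satisfies
\[
\PP_{s\theta}(E\cap\{T\le q\})^2\le\E_{s\theta}[\mathbf 1_E\,\xi^{-1}]\;\E_{s\theta}[\mathbf 1_{\{T\le q\}}\xi]\le\PP_{s\theta\pm h}(E)\,e^{2q}.
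\]
Consider the events
\[
E_+=\{\ip{s\theta+h,x-\bar x}>r(x)\},\qquad E_-=\{\ip{s\theta-h,y-\bar x}>r(y)\}.
\]
Since $s\theta\pm h\in\Theta/2$, the assumption gives $\PP_{s\theta\pm h}(E_\pm)\le\delta$. Therefore $\tilde\PP_s(E_\pm\cap\{T\le q\})\le\delta^{1/4}/(1-\delta)<1/6$.

\emph{Step 3: the width.} Because $\frac13+\frac14+\frac26<1$, some outcome has $H_s\le7r(y)$ and lies in neither $E_+$ nor $E_-$. At that outcome, adding the two regret inequalities gives
\[
\ip{h,x-y}+s\ip{\theta,x-y}-2H_s\le r(x)+r(y).
\]
So $\ip{h,x-y}\le r(x)+15r(y)+|\ip{\theta,x-y}|$. Multiply by $\kappa$ and maximize over $h$ to get
\[
W_\pi(x-y)\le15\kappa\,(r(x)+r(y))+|\ip{\kappa\theta,x-y}|.
\]
The design $\pi$ does not depend on $x$. By \eqref{eq:lbcost}, $\ip{\kappa\theta,y-\bar a(\pi)}\le2\kappa r(y)$. Since $\kappa\theta$ is an arbitrary point of $\Theta$, the allowances $15\kappa r$ are affordable. \qed

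\section{Offline-Reference Regret Analysis}\label{app:frontier}
In this appendix $b=x_{\off}$ and $\cX=\cA\cup\{b\}$.

\subsection{Proof of Proposition~\ref{prop:shape}}
(a) Take $\theta=0$ in \eqref{eq:F}. Lemma~\ref{lem:diam} gives
\[
F_n(\eps)\ge\tfrac18\min\{1,\sqrt{\beta D_n/(2n)}\}\ge g_n/12.
\]
The upper bound is trivial if $\eps=0$, and it follows from $F_n\le2$ if $g_n=1$. Otherwise, apply Lemma~\ref{lem:dopt} with $y=b$, tolerance $\eps'=\min\{\eps,2g_n\}$ and $\bar r=4g_n^2/\eps'$.

(b) The first inequality is immediate. For the second, fix $\theta\in\Theta$, and let $\pi$ attain the minimum in \eqref{eq:F} at $\theta/\lambda$ with tolerance $\eps$. Put $\pi'=\lambda^{-2}\pi+(1-\lambda^{-2})\pi_b$. Then $\ip{\theta,b-\bar a(\pi')}\le\eps/\lambda$. Since $\lambda^2M_{\pi'}\succeq M_\pi$ and $\Theta/\lambda\subseteq\Theta$,
\[
W_{\pi'}(a-b)\le\lambda W_\pi(a-b)\le\lambda F_n(\eps)+|\ip{\theta,a-b}|.
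\]

(c) A design with mean $b$ is feasible for every $\theta$, which proves that $F_n(0)$ is at most the stated minimum. Conversely, for $\zeta\in(0,1]$ let
\[
\Pi_\zeta=\{\pi:\max_aW_\pi(a-b)\le F_n(0)+2\zeta\}.
\]
For each $\theta\in\zeta\Theta$, some $\pi\in\Pi_\zeta$ has $\ip{\theta,b-\bar a(\pi)}\le0$. By Lemma~\ref{lem:convex} and the minimax theorem, one $\pi\in\Pi_\zeta$ works for all these $\theta$. The set $\zeta\Theta$ contains a neighborhood of the origin, so $\bar a(\pi)=b$. Let $\zeta\downarrow0$ and use compactness. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}
(a) Let $\eps'=\eps/(13K)$. Use two-level allowances with $\bar r=24F_n(\eps')$ and $r(b)=\min\{\eps',\bar r\}$. We check that they are affordable.

If $y=b$ and $r(b)=\eps'$, the design is supplied by \eqref{eq:F}. In every other case $r(y)=\bar r$. If $\bar r\ge2$, take $\pi_y$. If $\bar r<2$, Proposition~\ref{prop:shape}(a) gives $\bar r\ge2g_n=2\sqrt{\beta D_n/n}$, and Lemma~\ref{lem:dopt} with tolerance $\bar r$ supplies the design.

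Condition (S3) holds, so Propositions~\ref{prop:upper}(a) and~\ref{prop:shape}(b) give, with probability at least $1-\delta$,
\[
\bar R_n^{\off}\le13Kn\eps'=\eps n,\qquad\bar R_n\le13Kn\bar r\le24(13K)^2\,nF_n(\eps).
\]

(b) Since $\bar R_n(x)\le\bar R_n$ for every reference $x$, the policy meets the hypothesis of Theorem~\ref{thm:many}(b) for the two-level allowances $\bar r=B/n$ and $r(b)=\min\{\eps,B/n\}$. So $\lambda r$ is affordable for $\lambda=60\sqrt{\beta/\log(1/\delta)}$. Taking $y=b$ in Definition~\ref{def:aff} gives $F_n(\lambda\eps)\le2\lambda B/n$. By Proposition~\ref{prop:shape}(b), $F_n(\eps)\le2\lambda^2B/n$, which is the claim. \qed

\begin{thebibliography}{99}

\bibitem[Camilleri et~al.(2021)]{camilleri}
R.~Camilleri, J.~Katz-Samuels and K.~Jamieson. High-dimensional experimental design and kernel bandits. \emph{ICML}, 2021.

\bibitem[Catoni(2012)]{catoni}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 48(4), 2012.

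\bibitem[Chandak et~al.(2026a)]{ckt}
K.~Chandak, T.~Kitamura and X.~Tan. Offline-to-online learning in linear bandits. arXiv:2606.04305, 2026.

\bibitem[Chandak et~al.(2026b)]{ctts}
K.~Chandak, V.~Tkachuk, X.~Tan and C.~Szepesv\'ari. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.

\bibitem[Cutkosky et~al.(2022)]{cutkosky}
A.~Cutkosky, C.~Dann, A.~Das and Q.~Zhang. Leveraging initial hints for free in stochastic linear bandits. \emph{ALT}, 2022.

\bibitem[Donoho(1994)]{donoho}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22(1), 1994.

\bibitem[Kazerouni et~al.(2017)]{kazerouni}
A.~Kazerouni, M.~Ghavamzadeh, Y.~Abbasi-Yadkori and B.~Van Roy. Conservative contextual linear bandits. \emph{NeurIPS}, 2017.

\bibitem[Lattimore(2015)]{lattimore15}
T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.

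\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Rockafellar(1970)]{rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sentenac et~al.(2025)]{sentenac}
F.~Sentenac, I.~Lee and C.~Szepesv\'ari. Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259, 2025.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Vijayan et~al.(2026)]{vijayan}
S.~Vijayan, A.~Suggala, K.~Shanmugam and S.~Pal. Regret minimization in linear bandits with offline data via extended D-optimal exploration. \emph{TMLR}, 2026.

\bibitem[Wagenmaker et~al.(2021)]{wagenmaker}
A.~Wagenmaker, J.~Katz-Samuels and K.~Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.

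\bibitem[Wu et~al.(2016)]{wu}
Y.~Wu, R.~Shariff, T.~Lattimore and C.~Szepesv\'ari. Conservative bandits. \emph{ICML}, 2016.

\bibitem[Zhou et~al.(2026)]{zhou}
K.~Zhou, Z.~Wu, B.~Li, W.~Chen and F.~Kong. Hybrid linear bandits with biased offline data. arXiv:2612.40103, 2026.

\bibitem[Zhu and Kveton(2021)]{zhu}
R.~Zhu and B.~Kveton. Safe data collection for offline and online policy learning. arXiv:2111.04835, 2021.

\end{thebibliography}

\end{document}
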